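# Sparsity-adaptive posterior contraction for soft-thresholded priors in multi-group scalar on vector-valued image regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the size of the active region affects posterior contraction in scalar on vector-valued image regression. For an $\alpha$-Hölder coefficient on $[0,1]^d$, Roy and Lan (2022) give the rate $n^{-\gamma}(\log n)^{\gamma+1/2}$, where $\gamma=\alpha/(2\alpha+d)$, irrespective of sparsity. We give their soft-thresholded Gaussian process prior one extra latent coordinate, a slowly growing threshold and a flat bandwidth prior. If the coefficient is nonzero on a fraction $s$ of the image, the posterior then contracts at the rate $\sqrt s\,\{(\log n)^\omega/n\}^{\gamma}$. The prior uses neither $\alpha$ nor $s$, and the active region may have any shape. Here $\omega=d+1$ for the squared exponential process. For a low-rank spline process $\omega=1$, and the rate is exactly minimax under polynomial sparsity. We prove that the original prior is polynomially slower, and that without the extra coordinate near-minimax adaptation stops at $\alpha=3/2$. The result extends to a growing number of groups and needs no condition on the sample covariance matrix.

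**Keywords:** Adaptation, Image regression, Minimax rate, Multi-group, Posterior contraction, Soft-thresholding.

## 1 Introduction

Diffusion tensor, color and multimodal images record a vector at every voxel. When such an image predicts a clinical score, the regression coefficient is usually expected to vary smoothly and to vanish on most of the image. Both properties should make estimation easier.

Thresholded Gaussian process priors are designed for this situation. Kang et al. (2018) introduced the soft-thresholded Gaussian process for scalar images and studied its consistency. Related priors appear in Shi and Kang (2015), Wu et al. (2025) and Xu and Kang (2025). The closest work is Roy and Lan (2022), whose ST2N-GP prior soft-thresholds the Euclidean norm of a vector-valued process. Their Theorem 2 gives the $L_1$ contraction rate
$$n^{-\gamma}(\log n)^{\gamma+1/2},\qquad \gamma=\frac{\alpha}{2\alpha+d}.$$
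This is the rate stated by van der Vaart and van Zanten (2009) for an unthresholded process, and its proof sends the threshold to zero. We know of no rate for a thresholded Gaussian process prior that improves as the active region shrinks. In ordinary nonparametric regression, Ročková and Rousseau (2021) show that spike-and-slab wavelet priors adapt to spatial inhomogeneity, while several hierarchical Gaussian priors do not.

To exploit sparsity, the threshold should be high enough that the latent process stays below it on the inactive region at no prior cost. This is the principle behind the universal threshold of Donoho and Johnstone (1994). A high threshold, however, forces the latent process to move abruptly wherever the coefficient changes sign. We resolve the conflict with an extra coordinate that keeps the latent norm above the threshold throughout the active region. Latent Gaussian gates have been used in other sparse models by Hegde et al. (2018) and Shin and Liu (2022).

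The contributions are a) a contraction rate that adapts to smoothness and sparsity, with a matching lower bound; b) its extension to a growing number of groups, a question raised by Roy and Lan; and c) upper and lower bounds for the original prior, which explain each of our changes. Section 2 describes the model. Section 3 contains the main results, Section 4 compares prior specifications, and Section 5 discusses limitations. The proofs are in the Supplementary Materials.

## 2 Modeling framework

Subject $i$ has a response $y_i$ and an image $D_i(v_j)\in\mathbb R^q$, observed at $v_1,\dots,v_p\in\mathcal B=[0,1]^d$. The $n$ subjects form $G$ groups of sizes $n_1,\dots,n_G\ge1$. For a subject in group $g$,
$$y_i=p^{-1/2}\sum_{j=1}^pD_i(v_j)^T\beta_g(v_j)+e_i,\qquad e_i\sim\mathrm{Normal}(0,\sigma^2).\tag{1}$$
As in the theory of Roy and Lan, intercepts are known and are omitted. We take $\sigma^{-2}\sim\mathrm{Ga}(c_1,c_2)$, without truncation and independently of the coefficients. For a single group we drop the index $g$.

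### 2.1 Lifted soft-thresholded $\ell_2$ norm transformation

Let $|\cdot|$ be the Euclidean norm and $h_\lambda(w)=(1-\lambda/|w|)_+w$. We set $\beta=H_\lambda(W)$ for a latent process $W$ and one of two maps. The *plain* map is $H_\lambda=h_\lambda$ on $\mathbb R^q$. The *lifted* map is
$$H_\lambda(x,z)=\Big(1-\frac{\lambda}{\sqrt{|x|^2+z^2}}\Big)_+x,\qquad (x,z)\in\mathbb R^q\times\mathbb R.$$
Lifting amounts to appending an identically zero channel to every image and using the plain map in dimension $q+1$.

**Lemma 1 (Lipschitz continuity and inversion).**

(a) Both maps satisfy $|H_\lambda(w)-H_{\lambda'}(w')|\le|w-w'|+|\lambda-\lambda'|$.

(b) The lifted map satisfies $|H_\lambda(x,z)-H_\lambda(x,z')|\le|x|\,|z-z'|/\lambda$.

(c) If $\lambda\ge1$ and $\|\beta\|_{C^\alpha}\le M$, then $\beta=H_\lambda(f,2\lambda)$ for a function $f$ with the same zeros as $\beta$ and with $\|f\|_{C^\alpha}$ bounded uniformly in $\lambda$ and $\beta$.

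### 2.2 Latent process

Given a bandwidth parameter $a$, the coordinates of $W=W^a$ are independent copies of one of the following centered processes.

* **(SE)** The Gaussian process with covariance $\exp(-a^2|v-v'|^2)$. In this case set $\omega=d+1$.
* **(LR)** The low-rank process $\sum_{k\in\mathbb Z^d}\xi_kN_m(av-k)$. Here $a$ is an integer, the $\xi_k$ are independent standard normal variables, and $N_m$ is the tensor-product cardinal B-spline of fixed order $m\ge3$. In this case set $\omega=1$, and assume throughout that the smoothness is at most $m$.

Write $L=\log n$ and $\Lambda=(A_0L^\omega)^{1/2}$, where $A_0$ is a large constant depending only on $d,q,m$. We use two hyperpriors, each with $a$ and $\lambda$ independent:
$$\begin{aligned}
\pi_0:&\quad a^d\sim\mathrm{Ga}(d_1,d_2),&&\lambda\sim\mathrm{Unif}(0,R);\\
\pi_1:&\quad a\sim\mathrm{Unif}\{1,\dots,\lfloor n^{1/d}\rfloor\},&&\lambda\sim\mathrm{Unif}(\Lambda,2\Lambda).
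\end{aligned}$$
The *original prior* of Roy and Lan combines the plain map, (SE) and $\pi_0$. The *proposed prior* combines the lifted map, either process, and $\pi_1$.

### 2.3 Double soft-thresholding for multi-group

For several groups, let $B_0,\dots,B_G$ be independent draws $B_g=H_{\lambda_g}(W_g)$ from the proposed prior, and set
$$\beta_g=h_\lambda(B_0+B_g),\qquad\lambda\sim\mathrm{Unif}(0,R)\text{ independently}.\tag{2}$$
This is Roy and Lan's decomposition into a shared part and group deviations, with the shared part now thresholded as well.

## 3 Theoretical support

The dimensions $d,q$ and the true $\sigma_0>0$ are fixed. The true coefficient $\beta_0$, its sparsity $s$, and $p$ and $G$ may vary with $n$.

*Notations:* The data are $S_n$, and $\mathcal A$ denotes volume. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are taken over $\mathcal B$, and $\|f\|_V^2=p^{-1}\sum_j|f(v_j)|^2$. The reproducing kernel Hilbert space (RKHS) of $W^a$ is $\mathbb H^a$. Positive constants $c,C$ may change between occurrences and do not depend on $n,p,s,G$. Inequalities are asserted for large $n$.

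### 3.1 Design locations

**Assumption 1 (Design points).** The cube $\mathcal B$ is partitioned into sets $\mathcal V_j\ni v_j$ of volume $1/p$ and diameter at most $Cp^{-1/d}$, and $p\ge cn^{\max(1,d/2)}$.

This includes the regime $p\asymp n^d$ of Roy and Lan. It implies that
$$\text{a cube of side }r\ge n^{-1/d}\text{ contains at most }Cpr^d\text{ design points.}\tag{3}$$

**Assumption 2 (Predictor process).** The vectorized images $D_i\in\mathbb R^{qp}$ and the errors are all independent. For every unit vector $u$, $E(u^TD_i)^2\ge c$ and $E(u^TD_i)^4\le C$.

Assumption 2 holds for centered Gaussian images whose covariance eigenvalues lie in a fixed interval $[c_{\min},c_{\max}]\subset(0,\infty)$. Roy and Lan assume these eigenvalue bounds. They also need the sample covariance to be within $c_{\min}/2$ of the population covariance in operator norm. That cannot hold when $qp>n$, since the sample covariance is then singular, and we do not use it. Assumptions 1 and 2 are in force from now on.

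### 3.2 Large support and posterior contraction

For $0\le s\le1$, define
$$\mathcal F(\alpha,M,s)=\big\{\beta:\ \|\beta\|_{C^\alpha}\le M,\ \ \mathcal A\{\beta\ne0\}\le s,\ \ \#\{j:\beta(v_j)\ne0\}\le sp\big\}.$$
The choice $s=1$ gives the whole Hölder ball.

The prior mass of a Gaussian process near a function is governed by an RKHS norm and a centered small-ball probability. The latter involves the whole image. Our first result shows that a high threshold removes it.

**Theorem 1 (Large support).** Let $a\le n^{1/d}$ be a positive integer and let $\lambda\in[\Lambda,2\Lambda]$.

(a) For either map and every $w\in\mathbb H^a$,
$$\Pi\big(\|\beta-H_\lambda(w)\|_\infty\le n^{-3}\mid a,\lambda\big)\ge(1-1/n)\exp(-C\|w\|_{\mathbb H^a}^2).$$

(b) For the lifted map and every $\beta_0\in\mathcal F(\alpha,M,s)$, there is $w\in\mathbb H^a$ with
$$\|w\|_{\mathbb H^a}^2\le Csa^dL^\omega,\qquad\|H_\lambda(w)-\beta_0\|_V^2\le Csa^{-2\alpha}.$$
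If $2sa^d\le1$, one can take $w=0$.

**Definition.** The posterior contracts at rate $\epsilon_n$ over a class if, for some $C$, $E_0\Pi(\|\beta-\beta_0\|_2>C\epsilon_n\mid S_n)\to0$ uniformly over $\beta_0$ in the class.

Such a rate also holds in the $L_1$ distance used by Roy and Lan.

**Theorem 2 (Contraction for the single group).** Use the proposed prior.

(a) For every sequence $s\in[0,1]$, the posterior contracts over $\mathcal F(\alpha,M,s)$ at rate
$$\epsilon_n=\sqrt s\,\Big(\frac{L^\omega}{n}\Big)^{\gamma}+\sqrt{\frac Ln}.$$

(b) Suppose instead that $a$ is fixed at $\lfloor(n/L^\omega)^{1/(2\alpha+d)}\rfloor$, and that $s\ge a^{-d}$. Then, uniformly over the same class,
$$E_0\Pi\big(\mathcal A\{\beta\ne0\}\le Cs,\ \ \|\beta-\beta_0\|_1\le Cs(L^\omega/n)^\gamma\mid S_n\big)\to1.$$

**Theorem 3 (Minimax lower bound).** Put $\delta_n=\{\log(e/s)/n\}^\gamma$, and suppose that $s\ge C_0\delta_n^{d/\alpha}$ for a large constant $C_0$. For $k=1,2$,
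$$\inf_{\hat\beta}\sup_{\beta_0\in\mathcal F(\alpha,M,s)}P_0\big(\|\hat\beta-\beta_0\|_k\ge cs^{1/k}\delta_n\big)\ge\tfrac12.$$

**Remark 1.** With (LR), Theorem 2(a) improves the rate of Roy and Lan for every $s$. Both rates in Theorem 2 are then minimax, including the logarithm, when $C_0(L/n)^{d/(2\alpha+d)}\le s\le n^{-c}$ for some $c>0$. With (SE), they are minimax up to a power of $L$ throughout the range of Theorem 3.

### 3.3 Result for multi-group

Suppose that $\beta_{0,g}=f_0+f_g$, where $f_g\in\mathcal F(\alpha_g,M,s_g)$ for $0\le g\le G$ and the $\alpha_g$ lie in a fixed finite set. Put $n_0=n$, $\gamma_g=\alpha_g/(2\alpha_g+d)$, and
$$\mathcal L(\beta,\beta_0)=\sum_{g=1}^Gn_g\min\{1,\|\beta_g-\beta_{0,g}\|_2^2\},\qquad T_g=s_gn_g\Big(\frac{L^\omega}{n_g}\Big)^{2\gamma_g}.$$

**Theorem 4 (Contraction for many groups).** Let $T=L+\sum_{g=0}^GT_g$. Under (2), for any $G\le n$ and any group sizes,
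$$E_0\Pi\big(\mathcal L(\beta,\beta_0)>CT\mid S_n\big)\to0$$
uniformly over these coefficients.

Suppose that some $s_g$ is positive, and that every positive $s_g$ satisfies $C_0(L/n_g)^{d/(2\alpha_g+d)}\le s_g\le n^{-c}$. Then, with $\omega=1$, every estimator has worst-case expected loss at least a constant times $T$.

Thus the shared part is learned from all $n$ subjects. Each deviation contributes in proportion to its own active volume, and a group with no deviation adds nothing to $T$.

## 4 Prior specification

This section concerns one group and the (SE) process. Define
$$\rho_n=\sqrt s\,(ns)^{-\gamma}.$$
Ignoring logarithms, $\rho_n$ exceeds the minimax rate by the factor $s^{-\gamma}$.

**Theorem 5 (The original prior).** Use the original prior.

(a) For $s\ge1/n$, the posterior contracts over $\mathcal F(\alpha,M,s)$ at rate $\rho_nL^{d+1}$.

(b) At every fixed $\beta_0\in C^\alpha$, it contracts at rate $(L/n)^\gamma$.

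Part (b) removes a factor $\sqrt{\log n}$ from Roy and Lan's rate without changing their coefficient prior. The same rate arises for heat kernel priors in Castillo et al. (2014).

**Theorem 6 (Sufficient changes).** Let the hyperprior be $\pi_1$ or $(\pi_0+\pi_1)/2$. Suppose that the map is lifted, or that it is plain and $\alpha\le3/2$. For every $\iota>0$, the posterior contracts over $\mathcal F(\alpha,M,s)$ at rate $n^\iota(\sqrt s\,n^{-\gamma}+n^{-1/2})$.

**Theorem 7 (Necessary changes).** Let $s=n^{-\zeta}$ with $0<\zeta\le d/(2\alpha+2d)$. Let $\pi$ be any hyperprior, possibly depending on $n$, such that $\pi\ge c\pi_0$. Suppose that one of the following holds:

(a) $\pi(a>t)\le Ce^{-ct^d}$ for all $t>0$, and the map is plain or lifted;

(b) $\lambda$ is bounded by a constant under $\pi$, and the map is plain or lifted;

(c) the map is plain, $\alpha>3/2$, and $2\alpha\zeta/d<(2\alpha-3)(1-\zeta)/(2\alpha+d)$.

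Then for every $\iota>0$ there is a sequence $\beta_0\in\mathcal F(\alpha,M,s)$ with
$$E_0\Pi\big(\|\beta-\beta_0\|_2\le n^{-\iota}\rho_n\mid S_n\big)\to0.$$

**Remark 2.** In this range of $s$, the worst-case rate of the original prior is $\rho_nn^{o(1)}$. For example, take $d=2$, $\alpha=1$ and $s=n^{-1/4}$. Up to factors $n^{o(1)}$, the bound of Roy and Lan is $n^{-1/4}$, the actual rate of their prior is $n^{-5/16}$, and the proposed prior attains the minimax rate $n^{-3/8}$.

**Remark 3.** Under $(\pi_0+\pi_1)/2$, the plain map attains the minimax exponent at every sparsity level covered by Theorem 3 if and only if $\alpha\le3/2$. The lifted map does so for every $\alpha$.

## 5 Discussion

Soft-thresholding can turn spatial sparsity into the optimal gain in accuracy. Among hyperpriors that enlarge the original one, achieving this for all $\alpha$ requires a heavier bandwidth tail, an unbounded threshold and a change to the plain map.

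Some questions remain. When $s$ is of order one, the (LR) rate exceeds the lower bound by $L^\gamma$. The optimal $L_1$ rate in Theorem 2(b) adapts to $s$ but uses $\alpha$. We make no claim of exact region selection. Finally, like Roy and Lan, we assume a well-conditioned population covariance.

# Supplementary materials

## S1 Additional results

We use four facts about a centered Gaussian element $W$ of a separable Banach space, with RKHS $\mathbb H$. For (G1) and (G3), see Bogachev (1998).

* **(G1)** Let $E$ be closed, convex and symmetric. Then $P(W\in w+E)\le P(W\in E)$ for all $w$. For $w\in\mathbb H$, also $P(W\in w+E)\ge e^{-\|w\|_{\mathbb H}^2/2}P(W\in E)$.
* **(G2)** For two such sets, $P(W\in E\cap E')\ge P(W\in E)P(W\in E')$ (Royen, 2014).
* **(G3)** If $|\Phi(x+w)-\Phi(x)|\le\tau\|w\|_{\mathbb H}$ for all $x$ and all $w\in\mathbb H$, then $P(|\Phi(W)-E\Phi(W)|>t)\le2e^{-t^2/(2\tau^2)}$.
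* **(G4)** If $P(\|W\|\le\eta)\ge e^{-t}$ and $x>t\ge1$, then some set of probability at least $1-e^{-x}$ is covered by $e^{6x}$ balls of radius $3\eta$ (van der Vaart and van Zanten, 2008, Theorem 2.1).

Hölder functions are extended to $\mathbb R^d$ with comparable norm and with support in a fixed compact set. The *cells* for bandwidth $a$ are the closed cubes $Q$ of side $1/\lceil a\rceil$ that tile $\mathcal B$. Put
$$[f]_Q=\sup_Q\big(|f|+|\nabla f|/\lceil a\rceil\big),\qquad\Gamma(a)=(1+a/\sqrt L)^dL^{d+1}.$$

**Lemma S1.** Both latent processes have the following properties.

(a) $P([W]_Q>t)\le Ce^{-ct^2}$.

(b) $\sum_Q[w]_Q^2\le C\|w\|_{\mathbb H^a}^2$.

(c) $P(\sup_Q|W|\le n^{-3})\ge e^{-CL^\omega}$. For (SE), also $P(\|W\|_\infty\le n^{-3})\ge e^{-C\Gamma(a)}$.

(d) For $a\ge1$ there is an operator $\mathcal K_af(v)=\int_{\mathbb R^d}k_a(v,u)f(u)\,du$ such that, for every $r$,
$$|k_a(v,u)|\le C_ra^d(1+a|v-u|)^{-r},\qquad\|\mathcal K_af\|_{\mathbb H^a}^2\le Ca^d\int|f|^2.$$
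It reproduces all polynomials for (SE), and those of degree less than $m$ for (LR). For (SE),
$$\|\mathcal K_bf\|_{\mathbb H^a}^2\le Ca^d\int_{|\xi|\le b}|\hat f(\xi)|^2e^{|\xi|^2/(4a^2)}\,d\xi.\tag{S1}$$

*Proof.* Part (a) follows from rescaling, shift invariance and the Gaussian tail of the $C^1$ norm on a unit cube.

For (LR), a cell involves $m^d$ coefficients per coordinate, and the squared RKHS norm is the smallest sum of squared coefficients. This gives (b) and (c). Local linear independence of B-splines gives a bounded, compactly supported $\tilde N$ with $\int\tilde N(u)N_m(u-k)\,du=1\{k=0\}$. The kernel $a^d\sum_kN_m(av-k)\tilde N(au-k)$ reproduces splines and satisfies (d).

For (SE), the squared RKHS norm on $\mathbb R^d$ is a constant times $a^d\int|\hat w|^2e^{|\xi|^2/(4a^2)}$. After rescaling it dominates every squared Sobolev norm, so Sobolev embedding on unit cubes gives (b). For (d) and (S1), take $k_a(v,u)=a^d\psi(a(v-u))$, where $\int\psi=1$ and $\hat\psi$ is smooth, real, even, constant near zero and supported in the unit ball.

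For (c), each coordinate of $W^1$ has the expansion
$$\sum_{k\in\mathbb N_0^d}\xi_k\prod_{i=1}^d\phi_{k_i}(u_i),\qquad\phi_j(t)=e^{-t^2}\frac{(\sqrt2\,t)^j}{\sqrt{j!}}.$$
On $[0,\sqrt L]$ we have $|\phi_j|\le\min\{1,(2eL/j)^{j/2}\}$. Take $J=\lceil CL\rceil$ with $C$ large. By Markov's inequality, with probability at least $1/2$ the terms with $\max_ik_i\ge J$ sum to at most $n^{-4}$ uniformly on $[0,\sqrt L]^d$. Independently, the other $J^d$ coefficients are all at most $n^{-4}J^{-d}$ in absolute value with probability at least $e^{-CL^{d+1}}$. This proves the first bound for any cube of side $\sqrt L/a$. The second follows from (G2). ∎

By (d) and Taylor's theorem, $|\mathcal K_af-f|\le Ca^{-\alpha}\|f\|_{C^\alpha}$ everywhere. The next lemma localizes this approximation.

**Lemma S2.** Let $f\in\mathcal F(\alpha,M,s)$ and let $a\le n^{1/d}$ be a positive integer. There is a set $\Omega\subset\mathbb R^d$ with $\mathcal A(\Omega)\le Cs$, empty if $2sa^d\le1$, such that
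$$\|\mathcal K_a(f1_\Omega)-f\|_V^2+\|f\,(1-\mathcal K_a1_\Omega)\|_V^2\le Csa^{-2\alpha}.$$

*Proof.* Call a cell *heavy* if $f\ne0$ on more than half of its volume, and *light* otherwise. Heavy cells have total volume at most $2s$, and there are none if $2sa^d\le1$.

Let $Q$ be light. The Taylor polynomial of $f$ at its center is $O(a^{-\alpha})$ on half of $Q$. A polynomial of bounded degree that is bounded by one on half of the unit cube has bounded coefficients (Brudnyi and Ganzburg, 1973). Hence
$$|f(u)|\le Ca^{-\alpha}\{1+a\operatorname{dist}(u,Q)\}^\alpha,\qquad u\in\mathbb R^d.\tag{S2}$$

Let $\varpi:[-1,2]^d\to\mathcal B$ fold each coordinate by reflection at $0$ and $1$. This map is 1-Lipschitz and fixes $\mathcal B$. Let $\Omega$ be the preimage of the union of the heavy cells, so that $\mathcal A(\Omega)\le2\cdot3^ds$. For $v\in\mathcal B$ and $u\notin\Omega$,
$$|f(u)|+|f(v)|\le Ca^{-\alpha}(1+a|u-v|)^\alpha.$$
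Indeed, if $u\notin[-1,2]^d$, then $|u-v|\ge1$ and $f$ is bounded. Otherwise $\varpi(u)$ lies in a light cell and is within $|u-v|$ of $v$, so (S2) applies.

Integrating this bound against $|k_a(v,u)|$ over $u\notin\Omega$ shows that both functions in the lemma are $O(a^{-\alpha})$ on $\mathcal B$. By (3), design points that lie in a heavy cell or have $f\ne0$ therefore contribute $O(sa^{-2\alpha})$.

At the other design points the second function vanishes. By (S2), the first is at most $Ca^{-\alpha}\tau(v_j)$, where
$$\tau(v)=\int_\Omega a^d(1+a|u-v|)^{-d-1}du\le C.$$
Finally, (3) gives $p^{-1}\sum_j\tau(v_j)\le C\mathcal A(\Omega)$. ∎

Let $\bar f$ equal $f(v_j)$ on $\mathcal V_j$, so that $\|f\|_V=\|\bar f\|_2$. For $f\in\mathcal F(\alpha,M,s)$, the function $f-\bar f$ vanishes outside a set of volume $2s$. Thus Assumption 1 gives
$$\|f-\bar f\|_2^2\le Csp^{-2\min(\alpha,1)/d}\le Csn^{-2\gamma}.\tag{S3}$$

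We use the following terms, in which events may involve the latent parameters.

* An event is *negligible* if its expected posterior probability tends to zero.
* An event is *$x$-simple* if the values of $(\beta_g)$ on it are covered by $e^x$ sup-norm balls of radius $n^{-2}$ and satisfy $\sum_gn_g\|\beta_g-\bar\beta_g\|_2^2\le x$.
* *Prior mass holds at level* $T\in[L,n]$ if, with prior probability at least $e^{-CT}$, both $\sum_gn_g\|\beta_g-\beta_{0,g}\|_V^2\le CT$ and $\max_g\|\beta_g-\beta_{0,g}\|_V\le C$.

**Lemma S3.** Suppose prior mass holds at level $T$.

(a) For some constant $K$, events of prior probability at most $e^{-KT}$ are negligible.

(b) If $x\ge T$, the event $\mathcal H$ is $x$-simple, and $\sum_gn_g\|\beta_{0,g}-\bar\beta_{0,g}\|_2^2\le x$, then $\mathcal H\cap\{\mathcal L>Cx\}$ is negligible.

*Proof.* Intersect the prior mass event with $\{|\sigma-\sigma_0|\le n^{-1/2}\}$. There, by Assumption 2, the log-likelihood ratio has mean and variance $O(T)$. Jensen's and Chebyshev's inequalities show that the integrated likelihood ratio is at least $e^{-CT}$ with probability $1-O(1/T)$. Fubini's theorem now gives (a).

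For (b), part (a) lets us restrict to $1/n\le\sigma\le e^{CT}$. Let $d_H^2$ be the average squared Hellinger distance between the laws of the pairs $(D_i,y_i)$. Normal laws with mean difference $\Delta$ have affinity
$$\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{1/2}\exp\Big\{-\frac{\Delta^2}{4(\sigma^2+\sigma'^2)}\Big\}.$$
A grid of mesh $1/n$ for $\log\sigma$ therefore divides $\mathcal H$ into $O(n^2e^x)$ pieces of $d_H$-diameter $O(1/n)$.

For a parameter at $d_H$-distance $t$ from the truth, there is a test of the truth against the ball of radius $t/18$ around that parameter with both errors at most $e^{-cnt^2}$ (Ghosal and van der Vaart, 2007, Lemma 2). Take the maximum of these tests over the pieces that meet $\{nd_H^2>Cx\}$. Together with the lower bound on the integrated likelihood ratio, this shows that $\mathcal H\cap\{nd_H^2>Cx\}$ is negligible for large $C$.

The affinity formula and the Paley–Zygmund inequality give
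$$nd_H^2\ge c\sum_gn_g\min\{1,\|\beta_g-\beta_{0,g}\|_V^2\},$$
uniformly in $\sigma$. The two discretization bounds and the triangle inequality finish the proof. ∎

**Lemma S4.** Let $L\le T\le n$ and fix $K$. The constants below may depend on $K$.

(a) Under $\pi_1$ with either map, or under (2), there is a $CT$-simple event of probability at least $1-e^{-KT}$. On it, the thresholded fields vanish outside a total of $CT/\Lambda^2$ cells. The same holds with a fixed integer $a\le n^{1/d}$.

(b) Use (SE) and $\pi_0$, and let $\bar a\le n^{1/d}$ be an integer. After removing probability $e^{-KT}$, the event $\{a\le\bar a\}$ is $C\{T+\Gamma(\bar a)\}$-simple. In particular, if $T=o(n)$, there is a $CTL^{d+1}$-simple event of probability at least $1-e^{-KT}$.

*Proof.* Suppose that $B=H_\lambda(W)$ vanishes on all cells outside a family $\mathcal M$, and that $\lceil a\rceil^d\le n$. On a cell $Q$, its Lipschitz constant is at most $\lceil a\rceil[W]_Q$. A segment from $v\in\mathcal V_j$ to $v_j$ has length $O(p^{-1/d})$ and stays within boundedly many cells of $v$. Hence, by Assumption 1,
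$$\|B-\bar B\|_2^2\le Cp^{-2/d}\lceil a\rceil^{2-d}\sum_{Q\in\mathcal M}[W]_Q^2\le\frac Cn\sum_{Q\in\mathcal M}[W]_Q^2.\tag{S4}$$

(a) We treat (2). The single-group case uses only one field. Condition on the hyperparameters and define
$$\Phi^2=\sum_{g,Q}\big([W_g]_Q-\Lambda/2\big)_+^2.$$
There are at most $2n^2$ terms, so Lemma S1(a) gives $E\Phi^2\le1$ when $A_0$ is large. By Lemma S1(b), (G3) applies to $\Phi$ with $\tau=C$. Thus $\Phi^2\le CT$, except with probability $e^{-KT}/2$.

Mark the cells with $[W_g]_Q>\Lambda$. The field $B_g$ vanishes on unmarked cells, and the sum of $[W_g]_Q^2$ over marked cells is at most $4\Phi^2$. So at most $N=CT/\Lambda^2$ cells are marked. By (S4) and Lemma 1(a), $\sum_gn_g\|\beta_g-\bar\beta_g\|_2^2\le CT$.

For the covering, label each cell by $(g,a_g,Q)$. There are at most $2n^3$ labels. Hence there are at most $e^{CT}$ families of at most $N$ labels with one bandwidth per field. The law of the latent fields restricted to such a family depends only on the family. By Lemma S1(c) and (G2), their supremum is at most $n^{-3}$ with probability at least $e^{-CNL^\omega}\ge e^{-CT}$.

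Apply (G4) to every family, with $x$ a large multiple of $T$. Except with probability $e^{-KT}/2$, the restriction to each family compatible with the bandwidths lies in one of $e^{CT}$ prescribed balls of radius $3n^{-3}$. The coefficients are then determined within $n^{-2}$ by the marked family, its ball, and at most $N+1$ thresholds rounded to multiples of $n^{-3}$. There are at most $e^{CT}$ choices.

(b) Couple the processes by $W^a(v)=W^{\bar a}(av/\bar a)$. By Lemma S1(a,b) and (G3), both satisfy $\sum_Q[W]_Q^2\le C(\bar a^d+T)$ on their own cells, except with probability $e^{-KT}/2$. Then (S4) gives the discretization bound, since $\bar a^d\le\Gamma(\bar a)$. Also, $W^{\bar a}$ is $Cn^{3/2}$-Lipschitz.

Cover $W^{\bar a}$ using Lemma S1(c) and (G4), and round $a/\bar a$ and $\lambda$ to multiples of $n^{-5}$. This proves the first claim. For the second, take $\bar a=\lceil(CT)^{1/d}\rceil$ and use the gamma tail. ∎

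## S2 Proofs

**Proof of Lemma 1.** The map $h_\lambda$ is the identity minus the projection onto a ball, and so is 1-Lipschitz. It is also 1-Lipschitz in $\lambda$. This gives (a). Part (b) holds because $t\mapsto(1-\lambda/t)_+$ is $1/\lambda$-Lipschitz.

For (c), the radial map $\Psi(x)=\{1-(4+|x|^2)^{-1/2}\}x$ is a smooth bijection whose Jacobian has eigenvalues in $[1/2,1]$. Take $f=\lambda\Psi^{-1}(\beta/\lambda)$. The map $y\mapsto\lambda\Psi^{-1}(y/\lambda)$ vanishes exactly at zero, and its derivatives of order $k\ge1$ are $O(\lambda^{1-k})$ on bounded sets. ∎

**Proof of Theorem 1.** (a) Let $\mathcal M$ consist of the cells with $\sup_Q|w|>\Lambda/2$. By Lemma S1(b), $\#\mathcal M\le C\|w\|_{\mathbb H^a}^2/\Lambda^2$. Consider the event
$$\|W-w\|_\infty\le\Lambda/2,\qquad\sup_Q|W-w|\le n^{-3}\quad\text{for all }Q\in\mathcal M.$$
On it, both $H_\lambda(W)$ and $H_\lambda(w)$ vanish outside $\mathcal M$, and they differ by at most $n^{-3}$ on $\mathcal M$.

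Lemma S1(a) gives $P(\|W\|_\infty\le\Lambda/2)\ge1-1/n$. By (G1), (G2) and Lemma S1(c), the event has probability at least
$$(1-1/n)\exp\big(-\|w\|_{\mathbb H^a}^2/2-CL^\omega\#\mathcal M\big).$$
Since $\Lambda^2=A_0L^\omega$, this proves (a).

(b) Take $f$ from Lemma 1(c), take $\Omega$ from Lemma S2, and put
$$w=\big(\mathcal K_a(f1_\Omega),\ 2\lambda\mathcal K_a1_\Omega\big).$$
Lemma S1(d) gives $\|w\|_{\mathbb H^a}^2\le C\lambda^2sa^d$. By Lemma 1,
$$|H_\lambda(w)-\beta_0|\le|\mathcal K_a(f1_\Omega)-f|+2|f|\,|1-\mathcal K_a1_\Omega|.$$
Lemma S2 completes the proof. ∎

**Proof of Theorem 2.** Put $a=\lfloor(n/L^\omega)^{1/(2\alpha+d)}\rfloor$ and $T=L+sn(L^\omega/n)^{2\gamma}$. This bandwidth has prior probability at least $1/n$. Both $sa^dL^\omega$ and $nsa^{-2\alpha}$ are $O(T)$, so Theorem 1 gives prior mass at level $T$. Lemma S3, Lemma S4(a) and (S3) show that $\{\mathcal L>CT\}$ is negligible. Since $T=o(n)$, this proves (a).

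The same argument applies when $a$ is fixed. If $s\ge a^{-d}$, then $T\le Csa^dL^\omega$. By Lemmas S4(a) and S3(a), outside a negligible event,
$$\mathcal A\{\beta\ne0\}\le Ca^{-d}T/\Lambda^2\le Cs.$$
The Cauchy–Schwarz inequality on $\{\beta\ne0\}\cup\{\beta_0\ne0\}$ gives (b). ∎

**Proof of Theorem 3.** We use a standard sparse packing. Take $a=\lfloor\{n/\log(e/s)\}^{1/(2\alpha+d)}\rfloor$ and $N=\lfloor\kappa sa^d\rfloor$ with $\kappa$ small. Then $N$ is large when $C_0$ is large. Since $N\le a^d/4$, there is a collection of $N$-element sets of cells with pairwise symmetric differences at least $N/2$ and log-cardinality at least $cN\log(a^d/N)\ge cN\log(e/s)$ (Massart, 2007, Lemma 4.10).

For each set, put a rescaled smooth bump of height $\kappa'a^{-\alpha}$ in the first coordinate on each of its cells. For small $\kappa,\kappa'$, these functions lie in $\mathcal F(\alpha,M,s)$ by (3). Their $L_k$ distances are at least $c\kappa's^{1/k}a^{-\alpha}$. Their Kullback–Leibler divergences are at most
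$$C\kappa'^2nNa^{-2\alpha-d}\le C\kappa'^2N\log(e/s).$$
For small $\kappa'$, Fano's inequality bounds the error probability, averaged uniformly over the collection, below by $1/2$. ∎

**Proof of Theorem 4.** Since $\mathcal L\le n$, we may assume that $T\le n$. For $0\le g\le G$, put $b_g=\lfloor(n_g/L^\omega)^{1/(2\alpha_g+d)}\rfloor$.

If $2s_gb_g^d\le1$, then $n_g\|f_g\|_V^2\le CT_g$. This follows from Theorem 1(b) when $b_g\ge1$, and from $\|f_g\|_V^2\le Cs_g$ when $b_g=0$. For these $g$ we require $\|B_g\|_\infty\le n^{-3}$. By Theorem 1(a), this has probability at least $1-1/n$, whatever the hyperparameters.

For the other $g$ we have $T_g\ge L/2$. Choosing $a_g=b_g$ and applying Theorem 1 gives $n_g\|B_g-f_g\|_V^2\le CT_g$ with probability at least $e^{-CT_g}$.

Finally, require the outer threshold to be at most $1/n$. By independence, prior mass holds at level $T$. Lemma S3, Lemma S4(a) and (S3) give the upper bound.

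For the lower bound, first set all deviations to zero. If $s_0>0$, the preceding packing, with all $n$ observations, gives risk at least $cT_0$. Next set $f_0=0$ and draw the deviations with $s_g>0$ independently from their packings. Data from other groups are then independent of $f_g$ and of the data in group $g$. The Bayes risks therefore add up to at least $c\sum_{g\ge1}T_g$. The larger of the two bounds is at least $cT$, since some $T_g\ge L$. ∎

**Proof of Theorem 5.** (a) Put $b=\lfloor(ns)^{1/(2\alpha+d)}\rfloor$ and $T=b^dL^{d+1}$. Take $w=\mathcal K_b(\beta_01_\Omega)$ from Lemma S2. By (S1), $\|w\|_{\mathbb H^a}^2\le Cb^d$ for $a\in[b,2b]$. By (G1) and Lemma S1(c), the event
$$a\in[b,2b],\qquad\lambda\le1/n,\qquad\|W-w\|_\infty\le n^{-3}$$
has probability at least $e^{-CT}$. On it, $n\|\beta-\beta_0\|_V^2\le Cb^d$, so prior mass holds at level $T$. This also holds for the lifted map, on appending a zero coordinate to $w$. Lemma S3, Lemma S4(b) and (S3) give the rate $(TL^{d+1}/n)^{1/2}\le\rho_nL^{d+1}$.

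(b) If $\beta_0=0$, apply (a) with $s=1/n$. Otherwise put $b=(n/L)^{1/(2\alpha+d)}$, $T=b^dL$ and $a_*=b/(\kappa\sqrt L)$, where $\kappa^2<4\gamma$.

On $\mathbb R^d$, the function $\beta_0-\mathcal K_a\beta_0$ is $O(a^{-\alpha})$ and has bounded $L_1$ norm. Hence $\int_{|\xi|>a}|\hat\beta_0|^2\le Ca^{-\alpha}$. For $a\in[a_*,2a_*]$, (S1) now gives
$$\|\mathcal K_b\beta_0\|_{\mathbb H^a}^2\le Ca^d\big(1+n^{\kappa^2/4}a^{-\alpha}\big)\le Ca^d.$$
Also, $\Gamma(2a_*)$ and $nb^{-2\alpha}$ are $O(T)$. As in (a), prior mass holds at level $T$.

We exclude large bandwidths through an $L_2$ small-ball upper bound, a device also used by Jiang and Tokdar (2021). By (a), the complement of $U=\{\|\beta-\beta_0\|_2\le n^{-\gamma/2}\}$ is negligible. Fix a cube $Q_0$ on which $|\beta_0|\ge c$. There,
$$\big|W-\beta_0-\lambda\beta_0/|\beta_0|\big|\le C|\beta-\beta_0|.$$
This follows from $W=\beta+\lambda\beta/|\beta|$ where $\beta\ne0$, and from $|W|\le R$ elsewhere. By (G1), for one coordinate $Z$ of $W$,
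$$\Pi(U\mid a,\lambda)\le P\big(\|Z\|_{L_2(Q_0)}^2\le Cn^{-\gamma}\big).$$

For $a\ge1$, put $k=\lfloor\kappa'a\sqrt L\rfloor\ge a$. Place $k^d$ disjoint congruent bumps in $Q_0$, at scale $1/k$. Every $L_2$-unit vector $\varphi$ in their span has $\|\nabla\varphi\|_2\le Ck$. Jensen's inequality in the Fourier domain gives, for small $\kappa'$,
$$\operatorname{Var}\langle Z,\varphi\rangle\ge ca^{-d}e^{-Ck^2/a^2}\ge ca^{-d}n^{-\gamma/2}.$$
Bessel's inequality and the bound $P(\chi_j^2\le tj)\le(et)^{j/2}$ yield
$$\Pi(U\mid a,\lambda)\le(Cn^{-\gamma/2})^{k^d/2}\le\exp(-ca^dL^{d/2+1}).$$
Thus $U\cap\{a>\bar a\}$ is negligible for $\bar a=\lceil Cb/\sqrt L\rceil$ with $C$ large. Since $\Gamma(\bar a)=O(T)$, Lemmas S3 and S4(b) give the rate $\sqrt{T/n}=(L/n)^\gamma$. ∎

**Proof of Theorem 6.** It suffices to prove prior mass under $\pi_1$ at a level $T$ with $sn^{1-2\gamma}\le CT$ and $T\le n^\eta(1+sn^{1-2\gamma})$, for arbitrarily small $\eta>0$. Lemmas S3 and S4 then apply, and a $\pi_0$ component costs only a factor $L^{(d+1)/2}$ in the rate. For the lifted map, this prior mass was obtained in the proof of Theorem 2.

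For the plain map we may assume that $\alpha<3/2$. The endpoint follows by lowering $\alpha$ slightly. Use the cells for $b=\lfloor n^{1/(2\alpha+d)}\rfloor$, with centers $c_Q$, and put
$$t_Q=b^{-\alpha}+b^{-1}|\nabla\beta_0(c_Q)|,$$
omitting the second term when $\alpha\le1$. Within distance $C/b$ of $c_Q$, the oscillation of $\beta_0$ is $O(t_Q)$.

Let $u$ be the convolution of $\beta_0$ with an even, compactly supported mollifier at scale $1/b$. Then $|u-\beta_0|\le Cb^{-\alpha}$. On the tripled cell $3Q$, derivatives of $u$ of order $k\ge1$ are $O(b^kt_Q)$.

Call $Q$ *good* if $|\beta_0(c_Q)|\ge K_1t_Q$, with $K_1$ large, and *bad* otherwise. On a good cell $\beta_0$ has no zeros, so the good cells have total volume at most $s$. Also, $|u|\ge t_Q$ on $3Q$, so derivatives of $u/|u|$ of order $k$ are $O(b^k)$ there.

Choose a smooth cutoff $0\le\chi\le1$ that equals one on the good cells, is supported in their doubles, and has derivatives of order $k$ bounded by $C_kb^k$. Define
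$$F=\chi\,(u+\lambda u/|u|).$$
Its derivatives of order $k$ are $O(\lambda b^k)$, and $\int|F|^2\le C\lambda^2s$. Moreover $h_\lambda(F)=\theta u$, where $0\le\theta\le1$, $\theta=1$ on good cells, and $\theta=0$ where $\chi=0$. By (3),
$$\|h_\lambda(F)-\beta_0\|_V^2\le Csb^{-2\alpha}+2\|\beta_01_{\mathrm{bad}}\|_V^2.\tag{S5}$$

On a bad cell, $|\beta_0|\le Ct_Q$. For a large constant $K_2$, bad cells with $t_Q\le K_2b^{-\alpha}$ contribute $O(sb^{-2\alpha})$. This covers all bad cells when $\alpha\le1$.

For $\alpha>1$, group the remaining bad cells by dyadic $\tau$, with $\tau\le|\nabla\beta_0(c_Q)|<2\tau$. Put $r=\kappa\tau^{1/(\alpha-1)}$ with $\kappa$ small. Then $1/b\le r\le1$ if $K_2$ is large. Tile $\mathcal B$ by cubes of side $1/\lceil1/r\rceil$, and consider a tile containing the center of a cell in the group.

On the tripled tile, one partial derivative of one coordinate of $\beta_0$ has constant sign and size at least $c\tau$. So $\beta_0\ne0$ almost everywhere on the tile, and such tiles have total volume at most $s$. Furthermore, the set $\{|\beta_0|\le C\tau/b\}$ has volume $O(r^{d-1}/b)$ in the tripled tile. It contains the cells of the group that are centered in the tile.

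The group therefore has volume $O(s/(rb))$. By (3), its contribution is at most
$$C\,\frac{s}{rb}\,\frac{\tau^2}{b^2}\le Csb^{-3}r^{2\alpha-3}.$$
Since $\alpha<3/2$ and $r\ge1/b$, these contributions sum to $O(sb^{-2\alpha})$. Thus the right side of (S5) is $O(sb^{-2\alpha})$.

Finally, take $a=\lceil bn^{\eta/(2d)}\rceil$ and $w=\mathcal K_aF$. For a large fixed $k$,
$$\|w-F\|_\infty\le C_k\lambda(b/a)^k\le1/n,\qquad\|w\|_{\mathbb H^a}^2\le C\lambda^2sa^d.$$
Theorem 1(a) gives prior mass at level $T=L+sa^dL^{d+1}$, as required. ∎

**Proof of Theorem 7.** We compare prior masses, following the method of Castillo (2008). Let $b=(ns)^{1/(2\alpha+d)}$. Since $\pi\ge c\pi_0$, the proof of Theorem 5(a) gives prior mass at level $T=b^dL^{d+1}$ throughout the class.

Fix $0<\eta<\iota/(1+2\alpha)$, and put
$$r=n^{-2\eta}/b,\qquad\ell=\kappa s^{1/d},\qquad a_1=bn^\eta.$$
The restriction on $\zeta$ gives $\ell/r\to\infty$. Take disjoint cubes $Q_1,Q_2\subset\mathcal B$ of side $\ell$. Let $\chi_i$ be a rescaled smooth cutoff supported in $Q_i$ and equal to one on the concentric cube $Q_i'$ of side $\ell/2$.

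Write $t$ for the first coordinate of $v$, and $t_0$ for its value at the center of $Q_2$. Let the first coordinate of $\beta_0$ be
$$\kappa'\big\{r^\alpha\chi_1(v)\sin(t/r)+\ell^{\alpha-1}\chi_2(v)(t-t_0)\big\},$$
and let its other coordinates vanish. For small $\kappa,\kappa'$, we have $\beta_0\in\mathcal F(\alpha,M,s)$. The event
$$U=\{\|\beta-\beta_0\|_2^2\le n^{-2\eta}\ell^dr^{2\alpha}\}$$
contains the ball in the theorem. Since $a_1^d/T\to\infty$, Lemma S3(a) shows that it suffices to prove
$$\Pi(U)\le Ce^{-ca_1^d}+Ce^{-cn^2}.\tag{S6}$$

Let $Z$ be the first coordinate of $W$. For fixed $k$ and $a\le\bar a\le n^C$, scaling and a union bound over cells give
$$P\big(\|\partial_t^kZ\|_\infty>n\bar a^k\big)\le e^{-cn^2}.\tag{S7}$$

*Step 1: small bandwidths.* On $U$, averaging gives a segment in $Q_1'$, parallel to the first axis and of length $2\pi(k+2)r$, on which the mean square error is $o(r^{2\alpha})$. The segment therefore has $k+1$ points at which the first coordinate of $\beta$ alternates in sign and has size at least $cr^\alpha$. Thresholding preserves signs and reduces sizes, so the same is true of $Z$.

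The $k$th divided difference at these points gives $\|\partial_t^kZ\|_\infty\ge c_kr^{\alpha-k}$. For large fixed $k$, this exceeds $na_1^k=n^{1-k\eta}r^{-k}$. By (S7), $\Pi(U\cap\{a\le a_1\})\le e^{-cn^2}$. This proves (S6) in case (a).

*Step 2: bounded thresholds.* Suppose that $a>a_1$ and $\lambda$ is bounded by a constant. The functional $\int_{\mathcal B}|\beta|$ has conditional mean at least $c$, but is $o(1)$ on $U$. By Lemma S1(b), it satisfies (G3) with $\tau=Ca^{-d/2}$. Hence $\Pi(U\mid a,\lambda)\le2e^{-ca_1^d}$. This proves case (b), and leaves only $\lambda>1$ in case (c).

*Step 3: the zero crossing.* Use the plain map with $\lambda>1$. Put $\delta=\ell(r/\ell)^{2\alpha/3}$, so that $\delta=o(\ell)$ and $\ell^{2\alpha-2}\delta^3=\ell r^{2\alpha}$. On $U$, some line across $Q_2'$ in the first direction has integrated squared error $o(\ell r^{2\alpha})$.

On that line, each interval $t_0+[2j\delta,(2j+1)\delta]$, for $j\in\{-1,1,\dots,k\}$, contains a point where $|\beta-\beta_0|=o(|\beta_0|)$. Since $W=\beta+\lambda\beta/|\beta|$ there, we get $Z/\lambda=\operatorname{sign}(j)+o(1)$.

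In the $k$th divided difference of $Z/\lambda-1$, the point with $j=-1$ contributes at least $c_k\delta^{-k}$ in size. The other points contribute $o(\delta^{-k})$. Thus $\|\partial_t^kZ\|_\infty\ge c_k\delta^{-k}$. With $a_2=n^{-\eta}/\delta$ and $k$ large, (S7) gives
$$\Pi(U\cap\{\lambda>1,\ a\le a_2\})\le e^{-cn^2}.$$

For $a>a_2$, take a cube $Q_3\subset Q_2'$ of side $\ell/8$ on which $t-t_0\ge\ell/8$. On $U$, the mean square error on $Q_3$ is $o(\ell^{2\alpha})$. So $Z\ge1/2$ on all but a vanishing fraction of $Q_3$, and the average of $\max\{-1,\min(Z,1)\}$ over $Q_3$ is at least $1/4$.

This average has prior mean zero and satisfies (G3) with $\tau=C(a\ell)^{-d/2}$. Hence $\Pi(U\mid a,\lambda)\le2e^{-c(a_2\ell)^d}$. The condition in (c) implies that $\ell^{2\alpha}\ge r^{2\alpha-3}$, which is equivalent to $a_2\ell\ge a_1$. This proves (S6). ∎
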